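# The Price of Orthogonality in the Estimation of Weak Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uematsu and Yamagata (2019) estimate the strength $\alpha_k$ of a weak factor by counting the nonzero entries in the $k$th column of a sparse orthogonal (SOFAR) estimate of the loadings. Their theory requires the loadings to be sparse in the same rotation in which they are orthogonal. We ask what the count measures when sparse loadings are not orthogonal, or when the factors are correlated. For the SOFAR estimator and its adaptive version, both tuned at the noise level, we prove that the count equals $\sum_i\min(1,\sqrt T|b^0_{ik}|)$ up to logarithms, where the $b^0_{ik}$ are the population principal component loadings. Loadings far below the noise level are thus collected into spurious entries of about that level. With $T\asymp N^\tau$, the estimated strength converges in the leading cases to $\min(\alpha_1,\alpha_k+\tau/2)$, so longer samples increase the bias. A change in the units of the series can also change the limit. Finally, in those leading cases, counting is inconsistent for every estimator that has orthogonal loadings and whose error is polynomially smaller than the weakest loading vector.

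**Keywords.** Weak factors, Factor strength, Sparse loadings, Orthogonality constraint, Global and local factors, False discoveries.

## 1 Introduction

In the approximate factor model of Chamberlain and Rothschild (1983), a factor need not affect every series. Suppose that a $T\times N$ panel is generated by

$$X=F^*B^{*\prime}+E, \tag{1}$$

where the $k$th column $b_k^*$ of $B^*\in\mathbb R^{N\times r}$ has about $N^{\alpha_k}$ nonzero entries. The exponent $\alpha_k$ is the strength of the $k$th factor.

Uematsu and Yamagata (2019), henceforth UY, estimate (1) by $\ell_1$-penalized least squares subject to $F'F/T=I_r$ and a diagonal $B'B$. Their WF-SOFAR estimator builds on Uematsu et al. (2019); see also Uematsu and Yamagata (2023). They read $\alpha_k$ from the number of nonzero loadings selected by its adaptive version.

For principal components (PC), the two restrictions are a harmless normalization. Combined with sparsity they become an assumption, and a market factor with one sector factor, both with positive loadings, already violates it. What does the count measure then?

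Take two orthonormal factors with $\alpha_1>\alpha_2$, and let $g=b_1^{*\prime}b_2^*$. The second PC loading vector is close to $b_2^*-g\,b_1^*/\|b_1^*\|_2^2$. The entries added by the rotation can be far smaller than the sampling error $T^{-1/2}$, and one might expect the penalty to remove them. However, these entries are what makes the two columns orthogonal. An estimator that removes them must cancel $g$ elsewhere. If it is to remain accurate, it can do so only with entries of size about $T^{-1/2}$, and it needs about $|g|\sqrt T$ of them.

We show that this calculation gives the exact exponent, for any fixed number of factors. Theorem 1 is a deterministic lower bound on the support of every accurate loading estimate with orthogonal columns. Theorems 2 and 3 show that the global minimizers of the WF-SOFAR and adaptive WF-SOFAR problems attain this bound up to logarithms, under errors that may be dependent across both series and time. Corollary 2 gives the probability limits of the estimated exponents. We also locate the spurious loadings in the two-factor model. None of this contradicts UY, whose assumptions exclude these designs. It does qualify their concluding suggestion that the method applies directly to global and local factors.

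The tension between sparsity and orthogonality has been noticed before. Closest to our question, Poignard and Terada (2023) observe in simulations that SOFAR misclassifies entries when the true loadings depart slightly from orthogonality. Chen and Rohe (2020) show that a diagonality restriction lowers the variance explained by sparse PC. Kumar et al. (2026) show that deflation can make a sparse eigenvector dense. Bai and Ng (2023) point out that restrictions on the rotation are not innocuous under weak factors, and Jiang et al. (2023) identify the fixed target of the PC estimator. Wei and Zhang (2023) prove that the PC rotation is nearly triangular and estimate strengths by screening PC loadings. Chen and Lam (2024) estimate strengths without sparsity. To our knowledge, no earlier work determines the support size of an orthogonality-constrained estimator outside the orthogonal sparse model. The effect we find differs from the known contamination of PC loadings by rotation, since it occurs even where thresholding those loadings gives the right exponent.

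Section 2 defines the model and Section 3 the estimators. Section 4 states the results, Section 5 applies them to examples, and Section 6 concludes. The proofs are in Appendices A and B.

### 1.1 Notational remarks

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_\infty$ for entrywise norms. The vector $x_{\mathcal A}$ agrees with $x$ on $\mathcal A$ and is zero elsewhere. We put $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. The positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $r$, the exponents, the constants in the assumptions, and the tuning constant $K$ below. "W.p.a.1" means with probability approaching one as $N\to\infty$.

## 2 Weak Factor Models

Let $r\ge2$ be fixed and known. Let $T\asymp N^\tau$ with $\tau>0$, and let $N_k=\lceil N^{\alpha_k}\rceil$ with $1\ge\alpha_1\ge\dots\ge\alpha_r>0$. Put $\mathbf N=\operatorname{diag}(N_1,\dots,N_r)$ and $G=B^{*\prime}B^*$.

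The singular value decomposition of the common component gives

$$F^*B^{*\prime}=F^0B^{0\prime},\qquad F^{0\prime}F^0/T=I_r,\qquad B^{0\prime}B^0=D=\operatorname{diag}(d_1,\dots,d_r),$$

with $d_1\ge\dots\ge d_r$. These are the pseudo-true parameters of Jiang et al. (2023). We have

$$B^0=B^*R,\qquad RR'=F^{*\prime}F^*/T .$$

The model of UY corresponds to $R=I_r$. We measure departures from it by the *overlaps*

$$g_{jk}=N_j|R_{jk}|.$$

Up to a constant, $g_{jk}$ is the $\ell_1$ mass that factor $j$ contributes to $b^0_k$. In the two-factor example above, $g_{12}\asymp|g|$.

For a vector $v$ and $\epsilon>0$, define

$$\mathcal N(v,\epsilon)=\sum_{i=1}^N\min\Big(1,\frac{|v_i|}{\epsilon}\Big),\qquad \mathcal N_k(\epsilon)=\mathcal N(b_k^0,\epsilon). \tag{2}$$

This capped $\ell_1$ norm is a familiar measure of approximate sparsity in regression; see Zhang and Zhang (2014). Here it will describe the size of an estimated support.

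## 3 Estimation

We consider global minimizers $(\hat F,\hat B)$ of

$$\frac12\|X-FB'\|_{\rm F}^2+\eta\sum_{i,k}w_{ik}|b_{ik}|\quad\text{subject to }F'F/T=I_r\text{ and }B'B\text{ diagonal}. \tag{3}$$

The choice $\eta=0$ gives the PC estimator, whose loadings we denote by $\tilde B$. The choice $w_{ik}=1$ gives WF-SOFAR, and $w_{ik}=1/|\tilde b_{ik}|$ gives adaptive WF-SOFAR. The columns of $\hat B$ are ordered by decreasing norm and signed to match $B^0$. Our statements hold for every global minimizer.

Let $\hat N_k$ be the number of nonzero entries of $\hat b_k$. The estimated strength is

$$\hat\alpha_k=\log\hat N_k/\log N .$$

We write $\sigma=\sqrt{\log N/T}$ for the uniform noise level of an estimated loading.

## 4 Theory

**Assumption 1 (Factors).** $F^*$ is nonrandom, and the eigenvalues of $F^{*\prime}F^*/T$ lie in $[c,C]$.

**Assumption 2 (Loadings).** The entries of $B^*$ are bounded by $C$, and the support $\mathcal S_k$ of $b_k^*$ has at most $CN_k$ elements. The smallest eigenvalue of $\mathbf N^{-1/2}G\mathbf N^{-1/2}$ is at least $c$. Moreover, $d_{k+1}\le(1-c)d_k$ for $k<r$.

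**Assumption 3 (Errors).** $\operatorname{vec}(E)$ is centered Gaussian, and the eigenvalues of its covariance matrix lie in $[c,C]$.

Random factors and loadings independent of $E$ are covered by conditioning. The assumptions imply that $d_k\asymp N_k$ and that $R$, $R^{-1}$ and the entries of $B^0$ are bounded. Since $X$ has a density, the adaptive weights are almost surely finite. We impose no lower bound on the nonzero loadings.

**Proposition 1.** *Under Assumptions 1 and 2, $g_{jk}\lesssim N_k$ and, uniformly in $0<\epsilon\le1$,*

$$\mathcal N_k(\epsilon)\asymp N_k+\sum_{j<k}\min\Big(N_j,\frac{g_{jk}}{\epsilon}\Big).$$

### 4.1 A lower bound for every orthogonal estimator

We measure accuracy by the root mean square of the $N_r$ largest entries,

$$\|x\|_\bullet=\max_{|\mathcal A|=N_r}N_r^{-1/2}\|x_{\mathcal A}\|_2\ \le\ \|x\|_\infty\wedge N_r^{-1/2}\|x\|_2 .$$

For a matrix, $\|\cdot\|_\bullet$ is the maximum over its columns.

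**Theorem 1.** *Under Assumptions 1 and 2, there is $c_0>0$ such that the following hold for every $k$ and every $N\times r$ matrix $\hat B$ with orthogonal columns.*

*(a) If $\|\hat B-B^0\|_\bullet\le\epsilon\le c_0$, then $\hat N_k\gtrsim\mathcal N_k(\epsilon)$.*

*(b) If $\max_j\|\hat b_j-b_j^0\|_2\le\phi\le c_0\sqrt{N_r}$, then $\hat N_k\gtrsim N_k$ and $\hat N_k\gtrsim\mathcal N_k(\phi/\hat N_k^{1/2})$.*

Section 5 shows that the largest possible overlap, $g_{1k}\asymp N_k$, arises in ordinary designs. It has the following consequence.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, $\alpha_k<\alpha_1$, and $g_{1k}\asymp N_k$.*

*(a) If an estimator has orthogonal columns and $\|\hat B-B^0\|_{\rm F}^2=O_p(N^\beta)$ for some $\beta<\alpha_r$, then*
$$\hat\alpha_k\ge\alpha_1\wedge(2\alpha_k-\beta)-o_p(1).$$
*In particular, $\hat\alpha_k$ is inconsistent.*

*(b) Suppose also that Assumption 3 holds, $\alpha_1=1$, and $\alpha_r>1-(1\wedge\tau)/4$. Then adaptive WF-SOFAR with any $\eta\lesssim(N\wedge T)^{1/2}$, possibly data dependent, satisfies $\hat\alpha_k\to_p1$.*

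When $\alpha_1=1$, the rate condition in (b) follows from conditions (10) and (15) of UY, and $\eta\asymp(N\wedge T)^{1/2}$ is their tuning (18). Under those conditions, every weak factor with maximal overlap is reported as strong.

### 4.2 Support size of the WF-SOFAR estimator

We assume that

$$\alpha_r>\max\{1/2,\ \tau/2,\ 1-\tau\}. \tag{4}$$

This is implied by conditions (9) and (10) of UY for the unrestricted parameter space, and it places no further limit on $\alpha_1-\alpha_r$.

**Theorem 2.** *Suppose that Assumptions 1–3 and (4) hold. Let $\eta=K\sqrt{T\log N}$ for a sufficiently large constant $K$. Then w.p.a.1 the WF-SOFAR estimator satisfies, for every $k$,*

$$\mathcal N_k(\sigma)\ \lesssim\ \hat N_k\ \lesssim\ \mathcal N_k(\sigma)\log N ,$$

*together with $\|\hat b_k-b_k^0\|_\bullet\lesssim\sigma$ and $\|\hat b_k\|_1\lesssim N_k$.*

A threshold rule ignores loadings that are much smaller than $\sigma$. Under the constraint, each such loading counts as the fraction $|b^0_{ik}|/\sigma$ of a series.

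### 4.3 Support size of the adaptive WF-SOFAR estimator

Adaptive weights are meant to remove false selections. We tune them so that, without the orthogonality constraint, they would threshold at $K\sigma$. To control the initial PC estimator we add the condition

$$\alpha_{r-1}+\alpha_r+\tau>2, \tag{5}$$

which follows from (4) if $\tau\ge1$ or $\alpha_{r-1}=1$.

**Theorem 3.** *Suppose that Assumptions 1–3, (4) and (5) hold. Let $\eta=K^2\log N$ for a sufficiently large constant $K$. Then w.p.a.1 the adaptive WF-SOFAR estimator satisfies, for every $k$,*

$$\mathcal N_k(\sigma)(\log N)^{-3}\ \lesssim\ \hat N_k\ \lesssim\ \mathcal N_k(\sigma)(\log N)^6,$$

*together with $\|\hat b_k\|_1\lesssim N_k(\log N)^2$.*

**Corollary 2.** *Consider the setting of Theorem 2 or Theorem 3.*

*(a) If $\log g_{jk}/\log N\to\gamma_{jk}\in[-\infty,\alpha_k]$ for all $j<k$, then*

$$\hat\alpha_k\ \to_p\ \alpha_k\vee\max_{j<k}\big\{\alpha_j\wedge(\gamma_{jk}+\tau/2)\big\}. \tag{6}$$

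*(b) If only the entries with $|\hat b_{ik}|>1/\log N$ are counted, the resulting exponent converges in probability to $\alpha_k$.*

Thus $\hat\alpha_1$ is always consistent. For a weaker factor, $\hat\alpha_k$ is consistent exactly when $\gamma_{jk}\le\alpha_k-\tau/2$ for every strictly stronger factor $j$. Part (b) applies the screening idea of Wei and Zhang (2023) to SOFAR. It escapes Theorem 1 because the screened columns need not be orthogonal.

## 5 Examples

In Sections 5.1 and 5.2, the estimator and conditions are those of Theorem 2 or Theorem 3.

### 5.1 Global and local factors

**Corollary 3.** *Let $F^{*\prime}F^*/T=I_r$ and $\alpha_1>\alpha_2$. Let $b_2^*,\dots,b_r^*$ be mutually orthogonal, for example with disjoint supports, and ordered by decreasing norm. Then $g_{1k}\asymp|b_1^{*\prime}b_k^*|$ for $k\ge2$. If this quantity is $N^{\gamma_k+o(1)}$, then*

$$\hat\alpha_k\to_p\alpha_k\vee\{\alpha_1\wedge(\gamma_k+\tau/2)\}.$$

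If $b_{i1}^*b_{ik}^*\ge c$ on $\mathcal S_k$, then $\gamma_k=\alpha_k$. If these products are bounded away from zero but have independent symmetric signs, the central limit theorem gives $\gamma_k=\alpha_k/2$ in probability. Table 1 lists some of the resulting limits.

**Table 1.** Probability limits for $r=2$ and $\alpha_1=1$.

| Products $b^*_{i1}b^*_{i2}$ | $\alpha_2$ | $\tau$ | Limit of $\hat\alpha_2$ |
|---|---|---|---|
| Sum exactly to zero | 0.8 | 1 | 0.8 |
| Random signs | 0.8 | 0.8 | 0.8 |
| Random signs | 0.8 | 1 | 0.9 |
| Random signs | 0.8 | 1.2 | 1 |
| Positive | 0.6 | 0.6 | 0.9 |

**Remark 1 (The constraint causes the bias).** Suppose that $\alpha_k<\gamma_k+\tau/2<\alpha_1$ and that (5) holds. The proof of Corollary 3 shows that $b_{ik}^0=o(\sigma)$ uniformly outside $\mathcal S_k$. By (A.5) below, the number of PC loadings $|\tilde b_{ik}|$ above $K\sigma$ is then of the correct order $N_k$. Both SOFAR estimators select polynomially more series, and their false discovery proportions tend to one.

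**Remark 2 (Units of measurement).** Let $r=2$ in Corollary 3, with $b_1^{*\prime}b_2^*=0$ and $\sum_i(b_{i1}^*b_{i2}^*)^2\asymp N_2$. Then $\hat\alpha_2$ is consistent. Now multiply series $i$ by $a_i$, where the $a_i\in[c,C]$ are i.i.d., nondegenerate and independent of $E$. The supports, the strengths and Assumptions 1–3 are preserved. The inner product becomes $\sum_i(a_i^2-\mathbb Ea_i^2)b^*_{i1}b^*_{i2}$, which has exact order $\sqrt{N_2}$ in probability. If $\tau>\alpha_2$, the limit of $\hat\alpha_2$ moves to $\alpha_1\wedge(\alpha_2+\tau)/2$.

### 5.2 Correlated factors

Disjoint supports do not prevent the bias.

**Corollary 4.** *Let $G$ be diagonal, $\alpha_1>\dots>\alpha_r$, and $F^{*\prime}F^*/T\to\Sigma_F$. Suppose that, under $\Sigma_F$, the regression of factor $k$ on factors $1,\dots,k-1$ has a nonzero coefficient on factor $1$. Then $g_{1k}\asymp N_k$ and $\hat\alpha_k\to_p\alpha_1\wedge(\alpha_k+\tau/2)$.*

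### 5.3 Location of the spurious loadings

**Corollary 5.** *In the setting of Theorem 2, let $r=2$ and $F^{*\prime}F^*/T=I_2$. Let $g=b_1^{*\prime}b_2^*$ satisfy $|g|=N^{\gamma+o(1)}$ with $\alpha_2<\gamma+\tau/2<\alpha_1$. Choose signs so that $R_{11},R_{22}>0$. Then w.p.a.1 there is $t>0$ such that, for all $i\notin\mathcal S_2$ apart from $o(N_2)$ exceptions:*

*(a) $\hat b_{i2}\ne0$ if $|b_{i1}^*|>(1+2C_0/K)t$, and $\hat b_{i2}=0$ if $|b_{i1}^*|\le(1-2C_0/K)t$, where the constant $C_0$ does not depend on $K$;*

*(b) every nonzero $\hat b_{i2}$ has the sign of $-g\,b_{i1}^*$.*

A sector factor with positive loadings is therefore estimated as a long position in the sector against the stocks with the highest market betas. In their Appendix D, UY find that the negative loadings of their fourth factor are spread over cyclical industries, which they also find to have high betas. That pattern agrees with Corollary 5, although it is not a test of it.

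## 6 Conclusion

An orthogonality constraint prevents a sparse estimator from discarding small loadings. The WF-SOFAR count consequently measures the capped $\ell_1$ norm (2), and its exponent converges to (6). The loadings themselves remain accurate, and a final screening step restores consistency.

The exact limits are proved for global minimizers, Gaussian errors and deterministic tuning. Theorem 1 needs none of these restrictions. We have not determined the exact limit under tuning by BIC, and we make no claim about the size of the bias in a particular finite sample.

# Appendix

Put
$$L=\log N,\quad\lambda=K\sigma,\quad\delta=\sigma/L,\quad\rho=1+\sigma\sqrt N,\quad\omega=N_r^{-1/2}+\sigma .$$
We write $a\ll b$ if $|a|\le N^{-c}b$ for some $c>0$ and all large $N$. This relation absorbs constants and powers of $L$. Condition (4) gives

$$\rho N_r^{-1/2}\ll1,\qquad\omega\rho N_r^{-1/2}\ll\sigma,\qquad\omega^2\ll\sigma. \tag{A.1}$$

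Let $\|y\|_\circ=\|y\|_1+\sqrt{N_r}\|y\|_2$. Every entry of $x$ outside its $N_r$ largest is at most $\|x\|_\bullet$ in modulus. Hence

$$|x'y|\le\|x\|_\bullet\|y\|_\circ,\qquad\|x_{\mathcal A}\|_2^2\le(|\mathcal A|+N_r)\|x\|_\bullet^2, \tag{A.2}$$

and $\#\{i:|x_i|>t\}\le N_r\|x\|_\bullet^2/t^2$ whenever $t\ge\|x\|_\bullet$.

Set $Y=X/\sqrt T$, $H=E/\sqrt T$, $U^0=F^0/\sqrt T$, $\hat U=\hat F/\sqrt T$ and $\xi_k=H'u_k^0$. After division by $T$, the objective in (3) is
$$\tfrac12\|Y-UB'\|_{\rm F}^2+\sum_{i,k}\lambda_{ik}|b_{ik}|,$$
where $\lambda_{ik}=\lambda$ in Theorem 2 and $\lambda_{ik}=\lambda^2/|\tilde b_{ik}|$ in Theorem 3. For a minimizer, define

$$Q=U^{0\prime}\hat U,\quad\Xi=H'\hat U,\quad Z=Y'\hat U=B^0Q+\Xi,\quad V=Z-\hat B,\quad\hat D=\hat B'\hat B=\operatorname{diag}(\hat d_k).$$

A single subscript on these matrices denotes a column. Finally, $\mathcal X$ is a grid of mesh $1/T$ in $[-2,2]^r$. The lemmas of Appendix B do not use the results of Appendix A.

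## A Proofs of the Main Results

**Proof of Proposition 1.** Lemma 1(a) gives $g_{jk}\lesssim N_k\lesssim\mathcal N_k(\epsilon)$. Since $\mathcal N(\cdot,\epsilon)$ is subadditive and $b_k^0=\sum_jR_{jk}b_j^*$, we have $\mathcal N_k(\epsilon)\lesssim\sum_j\min(N_j,g_{jk}/\epsilon)$. The terms with $j\ge k$ are at most $N_k$.

For the converse, apply Lemma 1(b) to $\mathcal A=\{i:|b^0_{ik}|>\epsilon\}\cup\{1\}$. For $j\notin J$ it gives $N_j\lesssim|\mathcal A|\lesssim\mathcal N_k(\epsilon)$. For $j\in J$ it gives $g_{jk}\lesssim\|(b_k^0)_{\mathcal A^c}\|_1\le\epsilon\,\mathcal N_k(\epsilon)$. ∎

**Proof of Theorem 1.** Let $\mathcal A$ be the support of $\hat b_k$ and $m=|\mathcal A|$. In both cases $\|\hat b_k-b_k^0\|_\bullet\le c_0$. By (A.2) and Lemma 1(a),

$$\|(b_k^0)_{\mathcal A^c}\|_2^2=(b_k^0-\hat b_k)'(b_k^0)_{\mathcal A^c}\lesssim N_k\|\hat b_k-b_k^0\|_\bullet. \tag{A.3}$$

For small $c_0$ the left side is at most $d_k/2$. As $b_k^0$ has bounded entries, $m\gtrsim N_k$.

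In case (b), put $\epsilon=\phi/\sqrt m$, which is at most one for small $c_0$. Let $\bar{\mathcal A}\supset\mathcal A$ be given by Lemma 1(b), so that $|\bar{\mathcal A}|\lesssim m$. In both cases,
$$\|(\hat b_j-b_j^0)_{\bar{\mathcal A}}\|_2\lesssim\epsilon\sqrt m\ \text{ for all }j,\qquad\|(b_k^0)_{\mathcal A^c}\|_2^2\lesssim\epsilon m .$$
In case (a) these follow from (A.2) and (A.3). In case (b) they follow from $\phi^2=\epsilon^2m$.

Put $v=(b_k^0)_{\bar{\mathcal A}^c}$. For $j\ne k$, the orthogonality of the columns of both $\hat B$ and $B^0$ gives
$$0=\sum_{i\in\bar{\mathcal A}}\hat b_{ij}\hat b_{ik}=\sum_{i\in\bar{\mathcal A}}b^0_{ij}b^0_{ik}+O(\epsilon m)=-b_j^{0\prime}v+O(\epsilon m).$$
Also $b_k^{0\prime}v=\|v\|_2^2\lesssim\epsilon m$. Lemma 1(b) now yields $\|v\|_1\lesssim\|B^{0\prime}v\|_2\lesssim\epsilon m$. Therefore $\mathcal N_k(\epsilon)\le|\bar{\mathcal A}|+\|v\|_1/\epsilon\lesssim m$. ∎

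**Proof of Corollary 1.** Theorem 1(b) and Proposition 1 give $\hat N_k\gtrsim\min(N_1,N_k\hat N_k^{1/2}/\phi)$, and hence $\hat N_k\gtrsim\min(N_1,N_k^2/\phi^2)$. This proves (a). For (b), Lemma 4(a) allows $\beta=1-(1\wedge\tau)/2$. Then $\beta<\alpha_r$ and $2\alpha_k-\beta>1$. ∎

**Proof of Theorem 2.** The subgradient $\Gamma$ of Lemma 4(c) has entries bounded by $\lambda$. Thus Lemma 5 applies with $\ell=1$ and $\mathcal W_k=\emptyset$. It gives the two norm bounds, and Theorem 1(a) then gives $\hat N_k\gtrsim\mathcal N_k(\sigma)$.

For the upper bound we show that the nonzero entries are not mostly smaller than $\delta$. By Lemmas 4(c) and 5, $\hat b_k$ is obtained by soft-thresholding $s_k=\mu+\xi_k+\zeta$ at $\lambda$, where $\mu=B^0x$ for some $x\in\mathcal X$ and $\|\zeta\|_\bullet\ll\sigma$. Call $i$ *regular* if $|\zeta_i|\le\delta$. All but $o(N_r)$ indices are regular.

If $i$ is regular and $\hat b_{ik}>0$, then $\xi_{ik}\in\mathcal I_i:=(\lambda-\delta-\mu_i,\infty)$. If $i$ is regular and $\operatorname{dist}(\xi_{ik}-4\delta,\mathcal I_i)<\delta$, then $\hat b_{ik}>\delta$. The arrays $(\mathcal I_i)$ are indexed by the nonrandom grid $\mathcal X$, so Lemma 3(a) applies. Treating the negative entries symmetrically, we obtain
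$$\hat N_k\lesssim\#\{i:|\hat b_{ik}|>\delta\}+N_r\le L\,\mathcal N(\hat b_k,\sigma)+N_r\lesssim L\,\mathcal N_k(\sigma),$$
where the last step uses Lemma 5. ∎

**Proof of Theorem 3.** The adaptive weights are unbounded, so the main task is to verify the hypotheses of Lemma 5.

*Step 1: The rotation.* Conditions (4) and (5) give $\rho^2\ll\sigma\sqrt{N_jN_k}$ for $j\ne k$. Consider either the PC or the adaptive estimator, and let $j<k$. By Lemma 4(a),
$$Q_{jk}+Q_{kj}=-(\hat u_j-u_j^0)'(\hat u_k-u_k^0)\ll\sigma .$$
Expand $\hat b_j'\hat b_k=0$ around $B^0$, using $\hat B-B^0=B^0(Q-I)+\Xi-V$. The quadratic term is $O(\rho^2)$, and the terms in $\Xi$ are $O(\sigma N_j)$ by (A.2). Hence
$$d_jQ_{jk}+d_kQ_{kj}=b_j^{0\prime}V_k+b_k^{0\prime}V_j+O(\sigma N_j).$$
Replacing $b^0$ by $\hat b$ on the right costs $O(\rho^2)$. Since $d_j-d_k\gtrsim N_j$,

$$|Q_{jk}|+|Q_{kj}|\lesssim\sigma+(|\hat b_j'V_k|+|\hat b_k'V_j|)/N_j. \tag{A.4}$$

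*Step 2: The weights.* For PC we have $V=0$. Writing $\tilde Q$ for its rotation, (A.4) gives

$$\|\tilde b_k-\tilde Q_{kk}b_k^0\|_\bullet\le C_1\sigma,\qquad\tfrac12\le\tilde Q_{kk}\le1, \tag{A.5}$$

with $C_1$ independent of $K$. Take $K\ge8(1\vee C_1)$ and set $\mathcal W_k=\{i:|\tilde b_{ik}|>\lambda/4\}$. All but $N_r$ elements of $\mathcal W_k$ have $|b^0_{ik}|>\sigma$. Thus $|\mathcal W_k|\lesssim\mathcal N_k(\sigma)$, while $\lambda_{ik}\ge\lambda$ outside $\mathcal W_k$. This is hypothesis (ii) of Lemma 5.

By Lemma 4(b), $\tilde b_k=\tilde\mu+\xi_k+\tilde\zeta$ with $\tilde\mu=B^0\tilde x$, $\tilde x\in\mathcal X$ and $\|\tilde\zeta\|_\bullet\ll\sigma$. Let $\mathcal F_k=\{i:|\tilde b_{ik}|\le\delta\}$ be the set of very large weights. All but $o(N_r)$ of its elements satisfy $|\tilde\mu_i+\xi_{ik}|\le2\delta$. The density of $\xi_{ik}$ is $O(\sqrt T)$, and $\delta\sqrt T=L^{-1/2}$. Lemma 3(b) therefore gives $|\mathcal F_k\cap\mathcal S_j|=o(N_j)$ for all $j$. Since $\sum_lg_{lj}\lesssim N_j$,

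$$\|(b_j^0)_{\mathcal F_k}\|_\circ=o(N_j). \tag{A.6}$$

*Step 3: The subgradient.* By (A.6) and Lemma 4(a), $\|(\hat b_j)_{\mathcal F_k}\|_2=o(\sqrt{N_j})$. As the columns of $\hat B$ are orthogonal, $\|(\hat Bx)_{\mathcal F_k}\|_2\le\frac12\|\hat Bx\|_2$ for all $x$. Outside $\mathcal F_k$ we have $|\Gamma_{ik}|\le\lambda^2/\delta\lesssim L\sigma$. Restricting the identity $V_k=\hat BM_k+\Gamma_k$ of Lemma 4(c) to $\mathcal F_k^c$ gives $\|\hat BM_k\|_2\lesssim L\rho$. Hence $\|\Gamma_k\|_2\lesssim L\rho$.

Let $\theta=\max_{j\ne k}(|Q_{jk}|+|M_{jk}|)$. Then $\|s_k-Q_{kk}b_k^0\|_\bullet\lesssim\sigma+\theta$, and $\|(b_k^0)_{\mathcal F_k}\|_\bullet\lesssim\sigma$ by (A.5). Since $|\Gamma_{ik}|\le|s_{ik}|$,

$$\|(\Gamma_k)_{\mathcal F_k}\|_\bullet\lesssim\sigma+\theta. \tag{A.7}$$

Now split $b_j^{0\prime}\Gamma_k$ over $\mathcal F_k$ and its complement, and use $|(\hat b_j-b_j^0)'\Gamma_k|\lesssim L\rho^2$. By (A.6) and (A.7), for $j\ne k$,
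$$|\hat b_j'\Gamma_k|\lesssim\{L\sigma+o(1)\theta\}(N_j\vee N_k).$$
Identity (B.1) gives $|M_{jk}|\lesssim L\sigma+o(1)\theta$. Because $\hat b_j'V_k=\hat d_jM_{jk}+\hat b_j'\Gamma_k$, (A.4) gives the same bound for $|Q_{jk}|$. Hence $\theta\lesssim L\sigma$ and $\|\Gamma\|_\bullet\lesssim L\sigma$.

Lemma 5 thus applies with $\ell=L$. It gives the $\ell_1$ bound and, with Theorem 1(a), the lower bound on $\hat N_k$.

*Step 4: The count.* Write $s_k=\mu+\xi_k+\zeta$ as in Lemma 5, and call $i$ regular if $|\zeta_i|\vee|\tilde\zeta_i|\le\delta$. Recall that $|\hat b_{ik}|=(|s_{ik}|-\lambda^2/|\tilde b_{ik}|)_+$. Put $p_i(t)=\tilde\mu_i+t+\delta$ and
$$\mathcal I_i=\{t:\ 0<p_i(t)\le\lambda/3,\ \ |\mu_i+t|+\delta>\lambda^2/p_i(t)\}.$$
A regular $i\notin\mathcal W_k$ with $\tilde b_{ik}>0$ and $\hat b_{ik}\ne0$ has $\xi_{ik}\in\mathcal I_i$.

Conversely, suppose that $i$ is regular and $|\xi_{ik}-4\delta-t|<\delta$ for some $t\in\mathcal I_i$. With $p=p_i(t)$, we have $\tilde b_{ik}\ge p+\delta$ and $|s_{ik}|>\lambda^2/p-7\delta$. Since $p\le\lambda/3$ and $\delta/\lambda\to0$,
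$$|\hat b_{ik}|>\frac{\lambda^2\delta}{p(p+\delta)}-7\delta\ge\delta .$$
Apply Lemma 3(a) to these arrays, which are indexed by $\mathcal X^2$, and treat $\tilde b_{ik}<0$ symmetrically. This gives
$$\hat N_k\lesssim|\mathcal W_k|+N_r+L\,\mathcal N(\hat b_k,\sigma)\lesssim L^6\mathcal N_k(\sigma).\qquad∎$$

**Proof of Corollary 2.** Part (a) follows from the theorems and Proposition 1. For (b), the screened count is at most $L\|\hat b_k\|_1\lesssim L^3N_k$. It is at least of order $N_k$, by Lemma 1(a) and $\|\hat b_k-b_k^0\|_2^2=o(N_k)$. ∎

**Proof of Corollary 3.** Here $R$ is orthogonal and $GR=RD$. Since $|G_{1j}|\lesssim N_j=o(\sqrt{N_1N_j})$ for $j\ge2$, the correlation matrix of $G$ tends to $I_r$. Hence $d_j/G_{jj}\to1$ for all $j$.

Fix $k\ge2$. For $j\ne1,k$, row $j$ of the eigenvector equation reads $(d_k-G_{jj})R_{jk}=G_{1j}R_{1k}$. The eigenvalue gaps give $|R_{jk}|\lesssim|R_{1k}|$. As $|R_{1k}|\lesssim N_k/N_1\to0$, we get $|R_{kk}|\to1$. The first row reads
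$$(d_k-G_{11})R_{1k}=G_{1k}R_{kk}+O(N_2|R_{1k}|).$$
Thus $g_{1k}\asymp|G_{1k}|$, and the term $j=1$ dominates the sum in Proposition 1. ∎

**Proof of Corollary 4.** For $j<k$ we have $|R_{jk}|\lesssim N_k/N_j\to0$, and $RR'\to\Sigma_F$. Up to column signs, $R$ therefore tends to the lower triangular Cholesky factor of $\Sigma_F$. The $(k,1)$ entry of the inverse of that factor is a nonzero multiple of the stated regression coefficient. From $R'GR=D$ we get $G_{11}R_{1k}=d_k(R^{-1})_{k1}$, so $g_{1k}\asymp N_k$. Proposition 1 gives $\mathcal N_k(\sigma)\asymp\min(N_1,N_k/\sigma)$. ∎

**Proof of Corollary 5.** Use the notation of the proof of Theorem 2 with $k=2$. Let $\mathcal A$ be the union of $\mathcal S_2$ and the irregular indices. Outside $\mathcal A$ we have $\mu_i=\nu b_{i1}^*$, where $\nu=(Rx)_1$, and $|s_{i2}-\nu b^*_{i1}|\le2C_0\sigma\le\lambda/2$. Hence every nonzero product $b^*_{i1}\hat b_{i2}$ outside $\mathcal A$ has the sign of $\nu$.

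By Corollary 3, $\|R-I\|_2=o(\sigma)$, so $\|\hat B-B^*\|_\bullet\lesssim\sigma$. Together with $\|\hat b_2\|_\circ\lesssim N_2$ and (A.2), this gives
$$0=\hat b_1'\hat b_2=g+\sum_{i\notin\mathcal A}b^*_{i1}\hat b_{i2}+O(\sigma N_2).$$
Since $\sigma N_2=o(|g|)$, we conclude that $\nu g<0$. Both claims follow with $t=\lambda/|\nu|$. ∎

## B Related Lemmas and their Proofs

The first lemma says that the $\ell_1$ mass of a vector in the loading space is controlled by $r$ inner products, even after rows are removed.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Every $v=B^*x$ satisfies $\|v\|_\circ\lesssim\sum_jN_j|x_j|\lesssim\|B^{0\prime}v\|_2$. In particular, $\|b_k^0\|_\circ\lesssim\sum_jg_{jk}\lesssim N_k$. At least $cN_k$ entries of $b_k^0$ exceed $c$ in modulus, so $\mathcal N_k(\epsilon)\gtrsim N_k$ for $\epsilon\le1$.*

*(b) For every nonempty $\mathcal A\subset\{1,\dots,N\}$ there are $\bar{\mathcal A}\supset\mathcal A$ and $J\subset\{1,\dots,r\}$ such that $|\bar{\mathcal A}|+\sum_{j\notin J}N_j\lesssim|\mathcal A|$ and every $v=B^*x$ satisfies*
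$$\|v_{\bar{\mathcal A}^c}\|_1\lesssim\sum_{j\in J}N_j|x_j|\lesssim\|B^{0\prime}v_{\bar{\mathcal A}^c}\|_2 .$$

*Proof.* (a) The first inequality holds because $\|b_j^*\|_\circ\lesssim N_j$. The matrix $G\mathbf N^{-1}$ has bounded entries, and its determinant equals that of $\mathbf N^{-1/2}G\mathbf N^{-1/2}$. Its inverse is therefore bounded. Since $B^{*\prime}v=(G\mathbf N^{-1})\mathbf Nx$ and $R^{-1}$ is bounded, the second inequality follows. For small $c$, the entries of $b_k^0$ below $c$ contribute at most $c\|b_k^0\|_1\le d_k/2$ to $d_k$. The other entries are bounded, so they number at least a multiple of $N_k$.

(b) Let $m=|\mathcal A|$ and let $\kappa$ be a large constant. One of the intervals $(\kappa^lm,\kappa^{l+1}m]$, $l=0,\dots,r$, contains no $N_j$. For this $l$, put
$$J=\{j:N_j>\kappa^{l+1}m\},\qquad\bar{\mathcal A}=\mathcal A\cup\bigcup_{j\notin J}\mathcal S_j .$$
Then $|\bar{\mathcal A}|\le C\kappa^lm\le CN_j/\kappa$ for $j\in J$, with $C$ independent of $\kappa$. Deleting the rows in $\bar{\mathcal A}$ annihilates the columns outside $J$. It changes each entry of the normalized Gram matrix of the columns in $J$ by at most $C/\kappa$. For large $\kappa$ that matrix keeps its smallest eigenvalue above $c/2$, and the argument of (a) applies to it. ∎

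**Lemma 2.** *Under Assumption 3, w.p.a.1 we have $\|H\|_2\lesssim1+\sqrt{N/T}$ and $\max_k\|\xi_k\|_\infty\lesssim\sigma$. On the same event, $\|H'u\|_\bullet\lesssim\omega\|u\|_2$ and $\|Hy\|_2\lesssim\omega\|y\|_\circ$ for all $u$ and $y$.*

*Proof.* For unit vectors $u,w$, the variable $u'Ew$ is Gaussian with variance at most $C$. A union bound gives the claim for $\xi_k$. A union bound over $1/4$-nets of the two spheres shows that any $m$ given columns of $E$ have spectral norm at most $C(\sqrt T+\sqrt m+t)$, except with probability $2e^{-t^2}$. Taking $m=N$ bounds $\|H\|_2$. Taking $m=N_r$ and $t^2=2N_rL$, with a union bound over at most $N^{N_r}$ sets of columns, bounds $\|H'u\|_\bullet$. The last claim follows from (A.2). ∎

The next lemma shows that a shift of order $\delta$ changes noise counts by at most a constant factor, up to an additive term $L^2$.

**Lemma 3.** *Suppose that Assumption 3 holds. Fix a nonrandom collection of $N^{O(1)}$ arrays $(\mathcal I_1,\dots,\mathcal I_N)$ of subsets of $\mathbb R$. Then w.p.a.1, for all these arrays, all $k$ and $a=\pm4\delta$:*

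*(a) $\#\{i:\xi_{ik}\in\mathcal I_i\}\lesssim\#\{i:\operatorname{dist}(\xi_{ik}-a,\mathcal I_i)<\delta\}+L^2$;*

*(b) $\#\{i:\xi_{ik}\in\mathcal I_i\}\lesssim\sum_i\mathbb P\{\operatorname{dist}(\xi_{ik},\mathcal I_i)<\delta\}+L^2$.*

*Proof.* Let $\psi_i(t)=(1-\operatorname{dist}(t,\mathcal I_i)/\delta)_+$, which is zero if $\mathcal I_i$ is empty. Put $\Psi_a=\{\sum_i\psi_i(\xi_{ik}-a)^2\}^{1/2}$. The covariance matrix of $\xi_k$ has eigenvalues in $[c/T,C/T]$. As a function of a standard Gaussian vector, $\Psi_a$ is thus Lipschitz with constant $C/(\delta\sqrt T)=C\sqrt L$.

A $\Lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\Lambda^2$, and it deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2\Lambda^2)}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). By a union bound, w.p.a.1,
$$|\Psi_a-(\mathbb E\Psi_a^2)^{1/2}|\lesssim L$$
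for all arrays and $a\in\{0,\pm4\delta\}$. The left side of (a) and (b) is at most $\Psi_0^2$, which proves (b).

Let $f_i$ be the density of $\xi_{ik}$. Since $\sigma\delta T=1$, we have $f_i(t)\lesssim f_i(t+a)$ for $|t|\le C\sigma$. For large $C$ the remaining values have probability at most $1/N$. Hence $\mathbb E\Psi_0^2\lesssim\mathbb E\Psi_a^2+1$, and so $\Psi_0^2\lesssim\Psi_a^2+L^2$. This proves (a). ∎

**Lemma 4.** *Suppose that Assumptions 1–3 hold. On the event of Lemma 2, the following are true for large $N$.*

*(a) For every $k$,*
$$\|\hat b_k-b_k^0\|_2+\sqrt{N_k}\|\hat u_k-u_k^0\|_2+\|V\|_2\lesssim\phi .$$
*Here $\phi=\rho$ for PC and for the estimators of Theorems 2 and 3. For the adaptive estimator with arbitrary $\eta$, one may take $\phi=1+\sqrt{(1+\eta)N/T}$.*

*(b) Under (4), PC and the estimators of Theorems 2 and 3 satisfy*
$$\|Q-I\|_2\ll1,\quad\hat d_k/d_k\to1,\quad\|\hat B\|_\bullet\lesssim1,\quad\|\Xi_k-\xi_k\|_\bullet\ll\sigma .$$
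*Moreover, $\|\Xi_k\|_\bullet\vee\|\xi_k\|_\infty\le C_0\sigma$ with $C_0$ independent of $K$.*

*(c) Under (4), for the estimators of Theorems 2 and 3, there is a symmetric $M$ with zero diagonal such that $\hat b_k$ is obtained by soft-thresholding $s_k=Z_k-\hat BM_k$ at the levels $\lambda_{ik}$. With $\Gamma_k=s_k-\hat b_k$, we have*
$$V=\hat BM+\Gamma,\qquad|\Gamma_{ik}|=\lambda_{ik}\wedge|s_{ik}|,\qquad\Gamma_{ik}\hat b_{ik}=\lambda_{ik}|\hat b_{ik}|.$$
*Furthermore, $Y\hat B=\hat UZ'\hat B$ and*

$$(\hat d_j-\hat d_k)M_{jk}=\Gamma_j'\hat b_k-\Gamma_k'\hat b_j. \tag{B.1}$$

*Proof.* (a) Let $\Delta=\hat U\hat B'-U^0B^{0\prime}$. Both products are singular value decompositions. The singular value $\sqrt{d_k}$ is separated from the others, and from zero, by a multiple of $\sqrt{N_k}$. If $\|\Delta\|_2\le c\sqrt{N_k}$, the Weyl and Davis–Kahan inequalities, applied to the symmetric dilations, give
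$$\|\hat b_k-b_k^0\|_2+\sqrt{N_k}\|\hat u_k-u_k^0\|_2\lesssim\|\Delta\|_2 .$$
Otherwise the same bound follows from Weyl's inequality alone. Also $V=(H-\Delta)'\hat U$. It remains to bound $\Delta$.

The fit term of the estimator exceeds that of $(U^0,B^0)$ by $\frac12\|\Delta\|_{\rm F}^2-\operatorname{tr}H'\Delta$. For PC this excess is at most zero. For WF-SOFAR it is at most $\lambda\|\hat B-B^0\|_1\lesssim\lambda\sqrt N\|\Delta\|_2$. For the adaptive estimator, comparison with PC bounds it by the penalty at $\tilde B$, which is $rN\eta/T$. Since $\operatorname{tr}H'\Delta\le\sqrt{2r}\|H\|_2\|\Delta\|_{\rm F}$, we get $\|\Delta\|_{\rm F}\lesssim\phi$.

(b) These claims follow from (a), (A.1), Lemma 2 and $\Xi_k-\xi_k=H'(\hat u_k-u_k^0)$.

(c) Given $\hat U$, the matrix $\hat B$ minimizes $\frac12\|B-Z\|_{\rm F}^2+\sum\lambda_{ik}|b_{ik}|$ subject to $b_j'b_k=0$ for $j<k$. The objective is locally Lipschitz. The constraint gradients are linearly independent, since $\hat B$ has full column rank. The multiplier rule (Clarke, 1983, Theorem 6.1.1) then says that a subgradient of the objective is a linear combination of those gradients. This gives $M$ and the stated properties of $\Gamma$.

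Given $\hat B$, the matrix $\hat U$ maximizes $\operatorname{tr}U'Y\hat B$ subject to $U'U=I_r$. Hence $Y\hat B=\hat UZ'\hat B$ with $Z'\hat B$ symmetric. As $Z'\hat B=(I+M)\hat D+\Gamma'\hat B$, symmetry is (B.1). ∎

**Lemma 5.** *In the setting of Lemma 4(c), let $K\ge4C_0$ and $1\le\ell\le L$. Suppose that*

*(i) $\|\Gamma\|_\bullet\lesssim\ell\sigma$;*

*(ii) for each $k$, $\lambda_{ik}\ge\lambda$ outside a set $\mathcal W_k$ with $|\mathcal W_k|\lesssim\mathcal N_k(\sigma)$.*

*Then, for every $k$,*
$$\|\hat b_k\|_\circ\lesssim\ell^2N_k,\qquad\|\hat b_k-b_k^0\|_\bullet\lesssim\ell^3\sigma,\qquad\mathcal N(\hat b_k,\sigma)\lesssim\ell^5\mathcal N_k(\sigma).$$
*Moreover, $s_k=B^0x+\xi_k+\zeta$ for some $x\in\mathcal X$ and some $\zeta$ with $\|\zeta\|_\bullet\ll\sigma$.*

*Proof.* Put $W=\Gamma-\Xi$, so that

$$B^0Q=\hat B(I+M)+W,\qquad\|W\|_\bullet\lesssim\ell\sigma. \tag{B.2}$$

By (A.2), $\|\Gamma\|_2+\|W\|_2\lesssim\ell\rho$. Hence $\|\hat BM\|_2=\|V-\Gamma\|_2\lesssim\ell\rho$, and $\|M\|_2\ll1$.

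*Step 1: A comparison vector.* We construct a vector in the true loading space that is exactly orthogonal to the other estimated columns. By (B.2), $P=\hat D^{-1}\hat B'B^0Q$ satisfies $\|P-I\|_2\ll1$. Let $\iota_k$ be the $k$th unit vector. Let $y$ be the multiple of $P^{-1}\iota_k$ for which $((I+M)y)_k=1$, and put $v=B^0Qy$.

Then $\|y-\iota_k\|_2\ll1$, $\hat b_j'v=0$ for $j\ne k$, and $|\hat b_k'v|\lesssim N_k$. Lemma 1(a) and (B.2) give
$$\|v\|_\circ\lesssim\|B^{0\prime}v\|_2\lesssim N_k+\ell\sigma\|v\|_\circ ,$$
so $\|v\|_\circ\lesssim N_k$.

*Step 2: An oracle inequality for one column.* We adapt the standard Lasso argument (Bickel et al., 2009). Let $h=\hat b_k-v$. By (B.2), $h+Wy$ is a linear combination of the $\hat b_j$ with $j\ne k$, and $h$ is orthogonal to these. Thus $\|h\|_2^2=-h'Wy$. Also
$$\|Wy-\Gamma_k\|_\bullet=\|W(y-\iota_k)-\Xi_k\|_\bullet\le2C_0\sigma\le\lambda/2 .$$
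Therefore

$$\|h\|_2^2+h'\Gamma_k\le\tfrac\lambda2\|h\|_\circ. \tag{B.3}$$

Let $n=\mathcal N_k(\sigma)+\mathcal N(v,\sigma)$ and $\mathcal A=\mathcal W_k\cup\{i:|v_i|>\sigma\}$. Then $|\mathcal A|+N_r\lesssim n$ and $\|v_{\mathcal A^c}\|_\circ\lesssim\sigma n$. Write $h=h_{\mathcal A}+(\hat b_k)_{\mathcal A^c}-v_{\mathcal A^c}$. By (i), (ii) and (A.2),
$$h'\Gamma_k\ge\lambda\|(\hat b_k)_{\mathcal A^c}\|_1-C\ell\sigma\sqrt n\|h\|_2-C\ell\sigma^2n .$$
In addition, $\|(\hat b_k)_{\mathcal A^c}\|_1\ge\|h\|_1-C\sqrt n\|h\|_2-\sigma n$. Substituting in (B.3),
$$\|h\|_2^2+\tfrac\lambda2\|h\|_1\lesssim\ell\sigma\sqrt n\|h\|_2+\ell\sigma^2n .$$
Hence $\|h\|_2\lesssim\ell\sigma\sqrt n$ and $\|h\|_\circ\lesssim\ell^2\sigma n$. Since $\sigma n\le\|b_k^0\|_1+\|v\|_1\lesssim N_k$, we obtain

$$\|\hat b_k\|_\circ\lesssim\ell^2N_k,\qquad\mathcal N(\hat b_k,\sigma)\lesssim\ell^2n. \tag{B.4}$$

This holds for every $k$. Since $|\hat d_j-\hat d_k|\gtrsim N_j\vee N_k$ for $j\neq k$, (B.1) now gives $\|M\|_2\lesssim\ell^3\sigma$.

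*Step 3: The rotation.* Let $\Pi=I_T-U^0U^{0\prime}$. By Lemma 4(c),
$$\Pi\hat U\,(Z'\hat B\hat D^{-1})=\Pi H\hat B\hat D^{-1},$$
and $Z'\hat B\hat D^{-1}=I+V'\hat B\hat D^{-1}\to I$. Lemma 2 and (B.4) give $\|\Pi\hat U\|_2\lesssim\ell^2\omega$. By (A.1), $\|Q'Q-I\|_2=\|\Pi\hat U\|_2^2\ll\sigma$, and hence $\|Q^{-1}-Q'\|_2\ll\sigma$.

For $j\ne k$, solve (B.2) first for $\hat B$ and then for $B^0$. This evaluates one inner product in two ways:
$$b_j^{0\prime}\hat b_k=d_jQ_{jk}+O(\ell^3\sigma N_j)=\hat d_k(Q^{-1})_{kj}+O(\ell^3\sigma N_k).$$
It follows that $|Q_{jk}|\lesssim\ell^3\sigma$. The bound on $Q'Q-I$ then gives $|Q_{kk}-1|\ll\sigma$. By (B.2), $\|\hat B-B^0\|_\bullet\lesssim\ell^3\sigma$.

*Step 4: Conclusion.* Write $v=B^0z$, where $z=Qy$ is bounded. For $j\ne k$,
$$d_jz_j=(b_j^0-\hat b_j)'v=O(\ell^3\sigma N_k).$$
As $\|b_j^0\|_1\lesssim d_j$, we get $\|v-z_kb_k^0\|_1\lesssim\ell^3\sigma N_k$. Thus $n\lesssim\ell^3\mathcal N_k(\sigma)$, and (B.4) gives the bound on $\mathcal N(\hat b_k,\sigma)$.

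Finally,
$$s_k=B^0(Q_k-M_k)+\xi_k+(\Xi_k-\xi_k)-(\hat B-B^0)M_k .$$
The last two terms have $\|\cdot\|_\bullet$-norm $\ll\sigma$. So does the error from rounding $Q_k-M_k$ to the grid $\mathcal X$. ∎
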